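# Minimax Rates and Variable Selection for High-Dimensional Generalized Varying-Coefficient Models without Curvature Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle theorems for generalized varying-coefficient models usually assume that the information per observation is bounded away from zero and infinity. In logistic and Poisson regression this fails, even for Gaussian predictors, once the number $s$ of coefficient functions of constant size diverges. We remove the assumption and show that the rates change. For coefficients of smoothness $d$, the minimax squared error is $s(\sqrt s/n)^{2d/(2d+1)}$ in logistic regression, and $s(s/n)^{2d}$ in Poisson regression with $s\gg\log^2n$. An iterated adaptive group lasso identifies the relevant predictors among $p$ candidates with probability tending to one, and a refit attains these rates. The polynomial growth exponents allowed for $s$ and $\log p$ cannot be improved. The results hold for every $d>0$ and for a class of unknown designs that includes the centered, well-conditioned log-concave distributions.

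*Key words and phrases:* Diverging signal strength, group lasso, higher-order orthogonality, minimax rate, oracle property, quasi-likelihood.

## 1. Introduction

Generalized linear models are the standard tool for regression with binary and count responses. Letting their coefficients depend on an index variable $T$ gives the generalized varying-coefficient model (Hastie and Tibshirani (1993)),

$$E[Y|X,T]=F(\eta),\qquad \eta=X^T\alpha(T), \tag{1.1}$$

where $F$ is the inverse link, $X=(1,X_1,\ldots,X_p)^T$ and $\alpha=(\alpha_0,\ldots,\alpha_p)^T$. In high-dimensional problems only $s$ of $\alpha_1,\ldots,\alpha_p$ are nonzero. The aim is to find them and to estimate them as accurately as an oracle who knows which they are.

Lian (2012) proved such an oracle property for the adaptive group lasso with $K$ spline basis functions. Apart from a penalty term, the squared error there is $O_P(Ks/n+s^2K^{-2d})$. The growth conditions force $d>3/2$ and $s=o(n^{(2d-3)/(8d+8)})$, and for bounded $s$ they allow $\log p=o(n^{d/(2d+1)})$. Later, Klopp and Pensky (2015) developed a minimax theory for the identity link, in which the nonparametric part of the risk is $sn^{-2d/(2d+1)}$. Li, Ke, and Zhang (2015) studied selection and structure identification for general links.

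A central hypothesis of Lian (2012) is condition (c8), which keeps the eigenvalues of the normalized Hessian away from zero and infinity. Suppose, however, that $s\to\infty$ and that the nonzero coefficients do not shrink. With Gaussian predictors, $\eta$ is then of order $\sqrt s$. The information tends to zero in logistic regression and to infinity in Poisson regression; see (A.1) and (A.9) below. The curvature condition thus excludes this regime in both of the principal examples.

Large signals have been studied in parametric models, by Kuchelmeister and van de Geer (2024), Hsu and Mazumdar (2024), and Chardon, Lerasle, and Mourtada (2024) for binary responses, and by Lerasle and Roche (2026) for counts. In the binary case the length of the coefficient vector is harder to estimate than its direction. Chen and Mazumdar (2026) constructed an optimal debiased estimator of this length under Gaussian design. We know of no corresponding minimax theory for varying coefficients.

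Here we prove the oracle property for binary and count responses with no curvature condition, and we determine the optimal oracle rates. Neither rate is that of the linear model. The logistic rate is slower by a power of $s$, while the Poisson rate is the same as if $\eta$ were observed without noise. Any $d>0$ is allowed, $s\log p$ may be nearly of order $n$, and $s$ may grow at any polynomial rate at which consistent estimation is possible. In place of curvature we use a condition on the predictors alone, which does not involve $\alpha$ or $F$.

Section 2 presents the estimators, their properties and the lower bounds. Section 3 specializes the results to Poisson and logistic regression. The regularity conditions and all proofs are in the Appendix.

## 2. Spline Estimators and Sampling Properties

We observe i.i.d. copies $(X_i,T_i,Y_i)$, $i\le n$, with $T_i\in[0,1]$ and $p\ge2$. For $v=(v_0,\ldots,v_p)^T$ write $v_+=(v_1,\ldots,v_p)^T$, and let $\|\cdot\|$ be the Euclidean norm. Fix $d>0$ and $L\ge2$, and put $q=\lceil d\rceil-1$.

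For $1\le B\le\sqrt s$, let $\Theta(s,B)$ consist of all $\alpha$ such that $S=\{j\ge1:\alpha_j\not\equiv0\}$ has $s$ elements and, for all $j,t,t'$,

$$|\alpha_j^{(q)}(t)-\alpha_j^{(q)}(t')|\le L|t-t'|^{d-q},\qquad |\alpha_0(t)|\le L,\qquad B/L\le\|\alpha_+(t)\|\le LB .$$

Thus $B$ is the signal strength, and bounded $B$ is the classical regime. Coefficients of constant size are described by

$$\Theta^*(s)=\Big\{\alpha\in\Theta(s,\sqrt s):\ \sup_t|\alpha_j(t)|\le L,\ \int_0^1|\alpha_j|\ge 1/L\ \text{ for } j\in S\Big\}.$$

In the *binary case*, $0\le Y\le1$ and $F$ is a distribution function. In the *count case*, $F(z)=e^z$ and $Var(Y|X,T)\le C(1+e^\eta)^\kappa$ for some $0\le\kappa<2$. As in quasi-likelihood theory, our upper bounds need no further specification of the response distribution.

Divide $[0,1]$ into $K$ bins of equal length. Let $\mathcal G_K$ be the space of functions that are polynomials of degree at most $q$ on each bin, with no continuity required at the knots. On a bin $I$ with left endpoint $t_I$ we use the basis $\varphi(t)=(1,K(t-t_I),\ldots,K^q(t-t_I)^q)^T$.

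### 2.1. Estimation when the relevant predictors are known

In this subsection all coefficients outside $S\cup\{0\}$ are set to zero. On a bin where an estimator is undefined we set it to zero.

In the binary case we use the loss

$$\ell(z,y)=(1-y)G_0(z)+yG_1(z),\qquad G_0(z)=\int_{-\infty}^zF,\qquad G_1(z)=\int_z^\infty(1-F).$$

It is convex, with $\partial_z\ell=F(z)-y$. Up to a function of $y$, it is the negative quasi-likelihood for the working variance $F'\circ F^{-1}$.

Fix an integer $m\ge1$ and split the sample into $m+1$ parts of size $\lfloor n/(m+1)\rfloor$. With $K=\lceil(n/B)^{1/(2d+1)}\rceil$, compute from the first part

$$\tilde a\in\arg\min_{a_j\in\mathcal G_K}\ \sum_i\ell(X_i^Ta(T_i),Y_i). \tag{2.1}$$

If $B\le B_0$, a sufficiently large constant, take $\hat\alpha=\tilde a$.

For larger $B$ a correction is used. The expected loss is flatter by a factor $B^2$ along $\alpha_+(t)$ than in orthogonal directions, and an error bound in the Hessian norm loses this factor when converted to the Euclidean norm. We therefore re-estimate the length of $\alpha_+(t)$. Let $\psi$ be a bounded function, vanishing outside $[-1,1]$, with

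$$\int\psi(z)\,zF'(z)\,dz=1,\qquad \int\psi(z)F^{(k)}(z)\,dz=0,\quad 1\le k\le m. \tag{2.2}$$

Such a function exists under condition (c4) of the Appendix. This condition holds for every $m$ for the logit and complementary log-log links, and for $m=1$ for the probit link.

On each bin $I$ put

$$\mathbf e=\frac{\tilde a_+(t_I)}{\|\tilde a_+(t_I)\|},\qquad b_0(t)=\mathbf e^T\tilde a_+(t),\qquad \omega(t)=\frac{\tilde a_+(t)}{b_0(t)} .$$

For $l=1,\ldots,m$, use the observations of part $l+1$ with $T_i\in I$. Set $z_i=b_{l-1}(T_i)\omega(T_i)^TX_{i+}$ and $\hat\eta_i=\tilde a_0(T_i)+z_i$, and update

$$b_l=b_{l-1}+\varphi^TH^{-1}\sum_i\varphi(T_i)\psi(\hat\eta_i)\{Y_i-F(\hat\eta_i)\},\qquad H=\sum_i\varphi(T_i)\varphi(T_i)^T\frac{\psi(\hat\eta_i)F'(\hat\eta_i)z_i}{b_{l-1}(T_i)}. \tag{2.3}$$

The estimator is $\hat\alpha_0=\tilde a_0$, $\hat\alpha_+=b_m\omega$.

Estimating direction and length on separate subsamples follows Chen and Mazumdar (2026). Their debiasing is designed for Gaussian predictors, whereas (2.2) cancels the bias through the shape of the link. It is an instance of higher-order orthogonality (Mackey, Syrgkanis, and Zadik (2018); Bonhomme, Jochmans, and Weidner (2024)).

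In the count case, put $y_0=n^{(2d+2)/(2-\kappa)}$ and $K=\lceil c_1n/s\rceil$, with $c_1$ a sufficiently small constant. We use only the large counts:

$$\hat\alpha\in\arg\min_{a_j\in\mathcal G_K}\ \sum_{i:\,Y_i\ge y_0}\{\log Y_i-X_i^Ta(T_i)\}^2. \tag{2.4}$$

The rates in the two cases are

$$r_n=s\,(B/n)^{2d/(2d+1)},\qquad r_n'=s\,(s/n)^{2d}.$$

**Assumption (A).** $r_n\to0$ and $B^2r_n^m=O(1)$.

For bounded $B$ this only says $r_n\to0$. If $r_n=O(n^{-\delta})$ for some $\delta>0$, then (A) holds for every $B\le\sqrt s$ once $m\ge1/\delta$.

**Theorem 1.** *Assume* (c1) *and* (c2) *in the Appendix. The following hold uniformly over $\Theta(s,B)$.*

(i) *In the binary case, under* (c3), (c4) *and* (A),
$$\int_0^1\|\hat\alpha(t)-\alpha(t)\|^2dt=O_P(r_n).$$

(ii) *In the count case, under* (c5), *if $B/\log n\to\infty$ and $s=o(n)$, then*
$$\int_0^1\|\hat\alpha(t)-\alpha(t)\|^2dt=O_P(r_n').$$

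### 2.2. Variable selection based on an iterated adaptive group lasso

Now take $K=\lceil s^{1/(2d)}\log n\rceil$, and let $\bar X$ be $X$ with each coordinate truncated at $\pm\log^2n$. For $g\in\mathcal G_K$, let $|g|_*$ be the maximum over bins of the $l_1$ norm of its coefficients in the basis $\varphi$. Then $\sup|g|\le|g|_*\le C\sup|g|$. For $A\subseteq\{1,\ldots,p\}$ and $k\ge1$ define

$$\mathcal C(A,k)=\Big\{a\in\mathcal G_K^{p+1}:\ \max_{j\in A\cup\{0\}}|a_j|_*\le\log n,\ \sum_{j\notin A\cup\{0\}}|a_j|_*\le\sqrt k\log n\Big\}.$$

This is an adaptive group lasso constraint with weights zero and one. Let $\ell_k=\ell$ in the binary case, and $\ell_k(z,y)=1\{y\ge y_0\}|z-k^{-1/2}\log y|$ in the count case.

**Algorithm for selecting variables.** Start from $A=\emptyset$ and $k=s$. While $k\ge1$, repeat the following steps.

1. Let $\hat a$ minimize $n^{-1}\sum_{i\le n}\ell_k(\bar X_i^Ta(T_i),Y_i)$ over $\mathcal C(A,k)$.
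2. Put $\hat u(t)=\hat a_+(t)/\|\hat a_+(t)\|$, with $0/0=0$, and $V_j=\int_0^1\min\{\sqrt s\,|\hat u_j(t)|,1\}dt$.
3. Replace $A$ by $\{j:V_j\ge1/(2L^2)\}$ and $k$ by $k/4$.

The output $\hat S$ is the final $A$.

Removing the penalty from variables already found is the idea of multi-stage relaxation and iterative support detection (Zhang (2010); Wang and Yin (2010)). In our version the early fits are heavily shrunk, and only their directions are used. We show that $k$ bounds the number of misclassified variables at every stage.

**Assumption (B).** With $\nu=3/2$ in the binary case and $\nu=1$ in the count case,

$$\big(s\log p+s^{\nu+1/(2d)}\big)\log^{15}n=o(n).$$

**Theorem 2.** *Assume* (c1), (c2) *and* (B). *In the binary case assume* (c3). *In the count case assume* (c5) *and $s/\log^2n\to\infty$. Then $P(\hat S=S)\to1$ uniformly over $\Theta^*(s)$. Hence the estimator of Section* 2.1 *computed on $\hat S$ equals the oracle estimator with probability tending to one.*

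### 2.3. Lower bounds

**Theorem 3.** *Fix any design satisfying* (c1) *and* (c2), *and let $s\le n$. Suppose that the conditional law of $Y$ depends on $(X,T,\alpha)$ only through $\eta$. There is a constant $c>0$ for which the following hold.*

(i) *If $Y$ is Bernoulli,* (c3) *holds and $r_n\le B^2$, then every estimator $\check\alpha$ satisfies*
$$\sup_{\Theta(s,B)}P\Big(\int_0^1\|\check\alpha-\alpha\|^2\ge c\,r_n\Big)\ge c .$$

(ii) *For any response distribution, if $r_n'\le B^2$, the same bound holds with $r_n'$ in place of $r_n$.*

(iii) *For any response distribution, if $s\log(p/s)/(n\log n)\to\infty$, then every selector $\check S$ satisfies $\sup_{\Theta^*(s)}P(\check S\ne S)\to1$.*

*Parts* (i) *and* (ii) *remain true when $S$ is known. When $B=\sqrt s$, they also hold over $\Theta^*(s)$.*

Combining the three theorems gives the following.

**Corollary 1.** *Assume* (c1) *and* (c2). *Let $s\asymp n^{\gamma_1}$ and $\log p\asymp n^{\gamma_2}$, with $0<\gamma_1<1$ and $\gamma_2>0$, and consider the following models.*

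| Model | Minimax rate over $\Theta^*(s)$ | Critical exponent $\gamma^*$ |
|---|---|---|
| Logistic or complementary log-log | $s^{(3d+1)/(2d+1)}n^{-2d/(2d+1)}$ | $2d/(3d+1)$ |
| Poisson | $s^{2d+1}n^{-2d}$ | $2d/(2d+1)$ |

*If $\gamma_1<\gamma^*$ and $\gamma_1+\gamma_2<1$, then the procedure, with $m$ large enough, selects $S$ with probability tending to one and attains the stated rate. If $\gamma_1\ge\gamma^*$, no estimator is uniformly consistent, even with $S$ known. If $\gamma_1+\gamma_2>1$, no selector is uniformly consistent.*

### 2.4. Tuning parameters and scope

Selection takes at most $1+\log_4s$ convex programs of size polynomial in $n$ and $p$. Solving each to accuracy $1/n$ is enough for the proof. The tuning parameters depend on $s,B,d,L$ and the constants in the regularity conditions. We do not treat their data-driven choice, and we have not optimized the logarithm in (B).

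Condition (c2) allows unbounded predictors that depend on each other and on $T$. It excludes discrete predictors other than the intercept, so it is not implied by the assumptions of Lian (2012). Light tails alone do not control the logistic likelihood at large signal strength (Chardon, Lerasle, and Mourtada (2024)).

Two cases are left open. For counts we do not determine the rate when $B\to\infty$ with $B=O(\log n)$. For the probit link, Theorem 2 applies in full, but Theorem 1 requires $B^2r_n=O(1)$.

## 3. Examples

Take $T$ uniform and the predictors Gaussian with autoregressive correlation, as in the simulations of Lian (2012). Let $d=2$ and $\alpha\in\Theta^*(s)$. Even if its curvature condition held, that paper would require $s=o(n^{1/24})$, and its best bound would be $s^{6/5}n^{-4/5}$.

**Example 1.** In Poisson regression with $s\gg\log^2n$, the minimax rate is $s^5n^{-4}$. The oracle property holds for $s\le n^{4/5-\delta}$ and $s\log p\le n^{1-\delta}$, for any $\delta>0$. For bounded $s$, one can apply the binary procedure to $1\{Y>0\}$, which follows the complementary log-log model. This gives the classical rate $n^{-4/5}$ for $\log p=o(n/\log^{15}n)$, compared with the earlier $\log p=o(n^{2/5})$.

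**Example 2.** In logistic regression the minimax rate is $s^{7/5}n^{-4/5}$. The oracle property holds for $s\le n^{4/7-\delta}$ and $s\log p\le n^{1-\delta}$. When $s\to\infty$, no estimator attains $s^{6/5}n^{-4/5}$. The earlier bound therefore becomes false if its curvature condition is simply deleted.

## Appendix. Technical Proofs

We write $P_t$ and $E_t$ for conditioning on $T=t$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,L,m,F,\psi$ and the constants below. In the proofs of the upper bounds, $n$ is sufficiently large.

(c1) $T$ has a density on $[0,1]$ that is bounded away from zero and infinity.

(c2) There is $c_0\in(0,1)$ such that, for all $t$ and all orthonormal $u,v\in R^p$, the pair $(u^TX_+,v^TX_+)$ has under $P_t$ a density $f$ with

$$c_0\,1\{|x|\vee|y|\le c_0\}\le f(x,y)\le c_0^{-1}e^{-c_0(|x|+|y|)} .$$

Moreover, $|\int\chi(y)\{f(x,y)-f(0,y)\}dy|\le C|x|$ for all $x$ and all 1-Lipschitz $\chi$ with $|\chi(0)|\le1$.

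(c3) $0\le Y\le1$, and $F$ is a distribution function with a positive continuous density. Also $F'(z)^2\le Ce^{-c|z|}F(z)\{1-F(z)\}$, and $|G_i'|\le CG_i\log(e+1/G_i)$ for $i=0,1$.

(c4) $F',\ldots,F^{(m+1)}$ are bounded and continuous. On $[-1,1]$, the function $zF'(z)$ is not a linear combination of $F',\ldots,F^{(m)}$.

(c5) $Y\ge0$, $E[Y|X,T]=e^\eta$, and $Var(Y|X,T)\le C(1+e^\eta)^\kappa$ with $0\le\kappa<2$.

Two-dimensional density bounds like those in (c2) were used by Diakonikolas et al. (2020). Lemma A.3 verifies (c2) for log-concave designs, and the condition is preserved under mixtures.

The logit, probit and complementary log-log links satisfy (c3), by inspection of their tails. Condition (c3) implies that $F'$ and $F(1-F)$ are at most $Ce^{-c|z|}$.

For the logit and complementary log-log links, $F$ is meromorphic with period $2\pi i$. Its derivatives share this period and $zF'(z)$ does not, so (c4) holds for all $m$. Under (c4), a multiple of the residual of $zF'$ after $L_2[-1,1]$ projection on $F',\ldots,F^{(m)}$ satisfies (2.2).

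Let $a^*$ be, on each bin, the Taylor polynomial of degree $q$ of $\alpha$ at $t_I$. Put $\rho=\alpha-a^*$ and $\eta^*=X^Ta^*(T)$. Then $\sup_t\|\rho(t)\|^2\lesssim sK^{-2d}$. In the binary case define

$$\mathcal D(z,z')=\int_z^{z'}\{F(v)-F(z)\}dv\ge0,$$

so that $\ell(z',y)-\ell(z,y)=\{F(z)-y\}(z'-z)+\mathcal D(z,z')$.

We use two elementary facts. First, on a fixed fraction of any fixed rectangle, an affine function exceeds in absolute value a fixed multiple of the norm of its coefficients. Second, a nonnegative polynomial of bounded degree exceeds half its maximum over a bin on a fixed fraction of that bin. The second follows from Markov's inequality for derivatives.

Call $w\in R^{p+1}$ *admissible* if $|w_0|\le L+1$ and $B/(2L)\le\|w_+\|\le2LB$. For such $w$ define the norm

$$|v|_w^2=v_0^2+B^{-2}\big\{\|v_+\|^2+\|w_+\|^2\|v_+\|^2-(w_+^Tv_+)^2\big\}.$$

If $v_+=\theta w_++v_\perp$ with $v_\perp\perp w_+$, then $|v|_w^2\asymp v_0^2+\theta^2+\|v_\perp\|^2$. Also $|v|_w\lesssim\|v\|\le B|v|_w$. The last two terms in braces equal $\|w_+\wedge v_+\|^2$, so the triangle inequality gives $|v|_w\asymp|v|_{w'}$ when $\|w-w'\|\le1$.

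Put $\sigma=\|w_+\|$ and $z=w_+^TX_+$. Let $y$ be the coordinate of $X_+$ along $v_\perp$, or along any direction orthogonal to $w_+$ if $v_\perp=0$. Then $X^Tv=v_0+\theta z+\|v_\perp\|y$. Under $P_t$ the pair $(z,y)$ has density $\sigma^{-1}f(z/\sigma,y)$. This is at most $Ce^{-c_0|y|}/B$ everywhere, and at least $c/B$ when $|z|\vee|y|\le c_0/(2L)$. Hence, for each fixed $c'>0$ and all integers $k\ge0$,

$$E_t\big[e^{-c'|X^Tw|}|X^Tv|^k\big]\le k!\,C^{k+1}|v|_w^k/B, \tag{A.1}$$

$$P_t(|X^Tw|\le L+2)\le C/B,\qquad P_t\big(|X^Tw|\le L+2,\ |X^Tv|\ge c|v|_w\big)\ge c/B. \tag{A.2}$$

**Proof of Theorem 1(i).** Let $N=n/(KB)$. Then $s/N\asymp sK^{-2d}\asymp r_n$. Since $r_n\to0$ implies $B^2\le s\le n$, we have $N\gtrsim n^{d/(2d+1)}$.

Fix $1\le x\le2\log n$ and set $\epsilon^2=(s+x)/N$. Uniformly in $x$, we have $\epsilon\to0$ and $B\epsilon^m=O(1)$. Indeed, if $s\ge\log n$, then $\epsilon^2\lesssim r_n$ and (A) applies. Otherwise $B^2\le\log n$ and $\epsilon$ is polynomially small.

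We show that, for each bin $I$,

$$P\Big(\sup_{t\in I}\|\hat\alpha(t)-\alpha(t)\|^2>Cxr_n\Big)\le Ce^{-x}. \tag{A.3}$$

This suffices. Taking $x=2\log n$ shows that all $K$ suprema are below $2Cr_n\log n$ with probability tending to one. Truncated at that level, each has expectation $O(r_n)$ by integration of (A.3). Markov's inequality for their average completes the argument.

*Step 1: the initial fit.* Consider vectors $\delta$ of polynomials of degree at most $q$ on $I$, supported on $S\cup\{0\}$. They form a space of dimension $D=(s+1)(q+1)$, on which we use the norm $\|\delta\|_I=\sup_{t\in I}|\delta(t)|_{a^*(t)}$. Since $\|\rho\|\lesssim\epsilon$, every $a^*(t)+\lambda\rho(t)$ with $0\le\lambda\le1$ is admissible, and the corresponding norms are equivalent.

Let $W(\delta)=1\{T\in I\}\{Y-F(\eta^*)\}X^T\delta(T)$. We have $|Y-F(\eta^*)|\le1$ and

$$E\big[|Y-F(\eta)|\,\big|\,X,T\big]\le2F(\eta)\{1-F(\eta)\},\qquad |F(\eta)-F(\eta^*)|\le C|X^T\rho|\int_0^1e^{-c|X^T(a^*+\lambda\rho)|}d\lambda .$$

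For $\|\delta\|_I=1$, (A.1) and Hölder's inequality therefore give

$$|EW(\delta)|\lesssim\frac{\epsilon}{KB},\qquad E|W(\delta)|^k\le\frac{k!\,C^k}{KB},\quad k\ge2 .$$

Apply Bernstein's inequality on a $1/2$-net of the unit sphere, of size at most $5^D$. With probability at least $1-e^{-x}$, for all $\delta$,

$$\sum_iW_i(\delta)\le C\{N\epsilon+\sqrt{N(D+x)}+D+x\}\|\delta\|_I\le CN\epsilon\|\delta\|_I .$$

Next let $\mathcal E=\{T\in I,\ |\eta^*|\le L+2\}$, which has probability of order $1/(KB)$. The function $|\delta(t)|^2_{a^*(t)}$ is a polynomial of degree at most $4q$. By the second elementary fact and (A.2),

$$P\big(|X^T\delta(T)|\ge c\|\delta\|_I\ \big|\ \mathcal E\big)\ge c .$$

Also $\mathcal D(z,z')\ge c\min\{(z'-z)^2,1\}$ when $|z|\le L+2$. Since $N/D\to\infty$, Lemma A.1 below shows that, with probability at least $1-2e^{-cN}$,

$$\sum_{T_i\in I}\mathcal D\big(\eta_i^*,\eta_i^*+X_i^T\delta(T_i)\big)\ge cN\|\delta\|_I^2\qquad\text{for all }\|\delta\|_I\le1 .$$

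Thus, for a large constant $C'$, the objective on this bin is larger everywhere on the sphere $\|a-a^*\|_I=C'\epsilon$ than at $a^*$. By convexity a minimizer exists, and every minimizer satisfies

$$\|\tilde a-a^*\|_I\le C'\epsilon . \tag{A.4}$$

If $B\le B_0$, this gives (A.3), since $\epsilon^2\lesssim xr_n$. From now on assume $B>B_0$ and (A.4).

*Step 2: reduction to one unknown polynomial.* Let $h_0=(B/\sqrt s)^{1/d}\le1$. Since $(Kh_0)^{-2d}=sK^{-2d}/B^2\to0$, there is an interval of length $h_0$ in $[0,1]$ that contains $I$. On it, the Taylor polynomial of $\alpha_+$ at $t_I$ is within $L\sqrt s\,h_0^d=LB$ of $\alpha_+$, so its norm is at most $2LB$.

By Markov's inequality for derivatives, $a_+^*$ varies over $I$ by $O(B/(Kh_0))=o(B)$. By (A.4), $\|\tilde a-a^*\|\lesssim B\epsilon=o(B)$. Consequently $b_0\asymp B$ and $\|\omega\|\asymp1$ on $I$.

Put $b^*=\mathbf e^Ta_+^*$, a polynomial of degree at most $q$. At each $t\in I$, (A.4) gives $\tilde a_+=(1+\theta)a_+^*+v_\perp$ with $|\theta|+\|v_\perp\|\lesssim\epsilon$. Hence $a_+^*$ is within $O(\epsilon)$ of a multiple of $\omega$. As $\mathbf e^T\omega=1$, the multiplier is $b^*+O(\epsilon)$. Therefore, on $I$,

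$$\alpha_0=\tilde a_0+\zeta_0,\qquad\alpha_+=b^*\omega+\zeta_+,\qquad\|\zeta\|\lesssim\epsilon . \tag{A.5}$$

Let $\Delta_l=\sup_I|b_l-b^*|$. We have $\Delta_0\lesssim B\epsilon$.

*Step 3: one update.* Condition on the first $l$ parts of the sample and suppose $\Delta_{l-1}\lesssim B\epsilon$. Write $b=b_{l-1}$, and now let $\theta=(b^*-b)/b$. Then $|\theta|\lesssim\Delta_{l-1}/B\lesssim\epsilon$, and $(\tilde a_0,b\omega)$ is admissible. Since $b^*-b$ lies in the span of $\varphi$, (2.3) gives, whenever $H$ is invertible,

$$b_l-b^*=\varphi^TH^{-1}\sum_i\varphi(T_i)R_i,\qquad R=\psi(\hat\eta)\{Y-F(\hat\eta)-\theta(T)zF'(\hat\eta)\}. \tag{A.6}$$

Fix $t\in I$ and decompose $\zeta_+=\theta'b\omega+\zeta_\perp$ orthogonally, so that $|\theta'|\lesssim\epsilon/B$. Let $y$ be the coordinate of $X_+$ along $\zeta_\perp$, let $\sigma=b\|\omega\|$, and put $\xi(y)=\zeta_0+\|\zeta_\perp\|y$. By (A.5),

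$$\eta=\hat\eta+(\theta+\theta')z+\xi(y),\qquad|\xi(y)|\lesssim\epsilon(1+|y|).$$

Where $\psi(\hat\eta)\ne0$ we have $|z|\le L+2$. There the boundedness of $F'$ and $F''$ yields

$$F(\eta)=F(\hat\eta+\xi(y))+\theta zF'(\hat\eta)+O\big(|\theta'|+\theta^2+|\theta||\xi(y)|\big).$$

It follows that

$$E_tR=\frac1\sigma\iint\psi(\hat\eta)\{F(\hat\eta+\xi(y))-F(\hat\eta)\}f(z/\sigma,y)\,dy\,dz+O\Big(\frac{\epsilon(1+\Delta_{l-1})}{B^2}\Big).$$

As a function of $y$, the expression in braces is $O(\epsilon)$ at zero and is $O(\epsilon)$-Lipschitz. By (c2), replacing $f(z/\sigma,y)$ by $f(0,y)$ changes the first term by $O(\epsilon/B^2)$.

After this replacement, integrate over $z$ first and expand $F$ in powers of $\xi(y)$. By (2.2), the terms of orders $1,\ldots,m$ vanish. What remains is $O(\epsilon^{m+1}/B)=O(\epsilon/B^2)$. Thus

$$|E_tR|\lesssim\epsilon(1+\Delta_{l-1})/B^2 .$$

For the matrix $H$, use $z=\hat\eta-\tilde a_0(t)$, (2.2), and (c2) with $\chi\equiv1$. These give

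$$E_t[\psi(\hat\eta)F'(\hat\eta)z]=\sigma^{-1}\Big\{\int f(0,y)dy+O(1/B)\Big\}\ge c/B,$$

provided $B_0$ is large enough. The smallest eigenvalue of $E[BH]$ is therefore at least $cN$.

The summands of $BH$ and of $\sum_i\varphi(T_i)R_i$ have fixed dimension and are bounded. They vanish outside an event of probability $O(1/(KB))$. By Bernstein's inequality, both sums are within $C\sqrt{Nx}=o(N)$ of their means with probability at least $1-e^{-x}$. On this event $\|H^{-1}\|\lesssim B/N$, and (A.6) gives

$$\Delta_l\lesssim\epsilon+\epsilon\Delta_{l-1}+B\sqrt{x/N}. \tag{A.7}$$

Since $x/N\le\epsilon^2$, the bound $\Delta_l\lesssim B\epsilon$ is preserved, and (A.7) can be applied $m$ times. Using $B\epsilon^m=O(1)$ and $B^2\le s$, we obtain

$$\Delta_m\lesssim\epsilon+B\epsilon^{m+1}+B\sqrt{x/N}\lesssim\sqrt{xr_n}.$$

Together with (A.5), this proves (A.3). ∎

The next lemma is the small-ball argument of Koltchinskii and Mendelson (2015).

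**Lemma A.1.** *Let $(\mathcal E_i,Z_i)$, $i\le n$, be i.i.d. pairs of an event of probability $\pi$ and a vector in $R^D$. Suppose that, for some norm $|\cdot|_\circ$ and some $c_2>0$, $P(|Z^T\delta|\ge c_2|\delta|_\circ\mid\mathcal E)\ge c_2$ for all $\delta$. If $n\pi\ge CD$, then with probability at least $1-2e^{-cn\pi}$,*

$$\#\{i:\mathcal E_i\text{ occurs},\ |Z_i^T\delta|\ge c_2|\delta|_\circ\}\ge c_2n\pi/4\qquad\text{for all }\delta .$$

*Here $c$ and $C$ depend only on $c_2$.*

**Proof of Lemma A.1.** By Chernoff's bound, the number $M$ of events that occur is at least $n\pi/2$, except with probability $e^{-n\pi/8}$. Given which events occur, the corresponding $Z_i$ are i.i.d. from the conditional law.

The sets $\{z:|z^T\delta|\ge\lambda\}$ are unions of two half-spaces, so their VC dimension is $O(D)$. The expected uniform deviation of their empirical frequencies is thus at most $C\sqrt{D/M}$ (Vershynin (2018, Section 8.3)). By the bounded differences inequality, the deviation exceeds its mean by $c_2/4$ with probability at most $e^{-Mc_2^2/8}$. Outside this event all the relevant frequencies are at least $c_2/2$. ∎

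**Proof of Theorem 1(ii).** Condition on $(X,T)$ and write $\mu=e^\eta$. If $\mu\ge y_0/2$, Chebyshev's inequality gives

$$P(|Y-\mu|>n^{-d}\mu)\lesssim n^{2d}y_0^{\kappa-2}=n^{-2}.$$

If $\mu<y_0/2$, it gives $P(Y\ge y_0)\lesssim y_0^{\kappa-2}\le n^{-2}$. Hence, with conditional probability $1-O(n^{-2})$,

$$\eta\ge\log(2y_0)\ \Rightarrow\ Y\ge y_0,\qquad\text{and}\qquad Y\ge y_0\ \Rightarrow\ |\log Y-\eta|\le2n^{-d}. \tag{A.8}$$

With probability tending to one, (A.8) holds for all $n$ observations.

Let $\mathcal E_+=\{X_+^T\alpha_+(T)\ge c_0\|\alpha_+(T)\|/2\}$. Applying (c2) on the rectangle $[c_0/2,c_0]\times[-c_0,c_0]$, we get for all $t$ and $v$

$$P_t\big(\mathcal E_+,\ |X^Tv|\ge c\|v\|\big)\ge c,\qquad\text{and}\qquad \eta\ge\frac{c_0B}{2L}-L\ \text{ on }\mathcal E_+. \tag{A.9}$$

Since $B/\log n\to\infty$, we have $\eta\ge\log(2y_0)$ on $\mathcal E_+$.

On each bin apply Lemma A.1 with the event $\mathcal E_+\cap\{T\in I\}$ and the norm $\sup_I\|\delta(t)\|$. Its sample size condition holds because $n/K\ge s/(2c_1)$ and $c_1$ is small. The total failure probability is at most $2Ke^{-cs}\to0$, as $s\ge B^2$. Summing over bins, for all spline vectors $\delta$ supported on $S\cup\{0\}$,

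$$\sum_{Y_i\ge y_0}\{X_i^T\delta(T_i)\}^2\ge cn\int_0^1\|\delta\|^2 .$$

Since (2.4) is an orthogonal projection, it follows that

$$cn\int_0^1\|\hat\alpha-a^*\|^2\le\sum_{Y_i\ge y_0}(\log Y_i-\eta_i^*)^2\le8n^{1-2d}+2\sum_{i\le n}\{X_i^T\rho(T_i)\}^2 .$$

By (c2), the right side has expectation $O(nsK^{-2d})=O(nr_n')$. Adding $\int\|\rho\|^2=O(r_n')$ finishes the proof. ∎

**Proof of Theorem 2.** Here $B=\sqrt s$, $\sup_t\|\rho(t)\|\to0$ and $\max_j|a_j^*|_*\le C$. Let $u=\alpha_+/\|\alpha_+\|$ and $\gamma=1/(6L^2)$. For a minimizer $\hat a$ over $\mathcal C(A,k)$, define

$$\mathcal T=\{t:\|\hat u(t)-u(t)\|>\gamma\sqrt{k/s}\}.$$

We claim that its Lebesgue measure satisfies

$$|\mathcal T|=o_P(1), \tag{A.10}$$

uniformly over the $O(\log n)$ values of $k$ and all $A$ with $|A\triangle S|\le k$. All $o_P$ terms below are uniform in this sense.

*Step 1: the claim implies the theorem.* Define $V_j^0$ as $V_j$, with $u$ in place of $\hat u$. Then $V_j^0=0$ for $j\notin S$. For $j\in S$ we have $\min\{\sqrt s|u_j|,1\}\ge|\alpha_j|/L$, so $V_j^0\ge L^{-2}$. If $|\mathcal T|\le\gamma$, each misclassified $j$ satisfies

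$$3\gamma\le|V_j-V_j^0|\le\gamma+\sqrt s\int_{\mathcal T^c}|\hat u_j-u_j| .$$

Hence $s\int_{\mathcal T^c}(\hat u_j-u_j)^2\ge4\gamma^2$ for such $j$. The sum of these integrals over all $j$ is at most $\gamma^2k$, so at most $k/4$ variables are misclassified. Initially $|A\triangle S|=s$. By induction $|A\triangle S|\le k$ throughout the algorithm, and at termination $k<1$.

*Step 2: truncation.* By (c2), $P_t(|X_j|>v)\le Ce^{-c_0v}$. With probability tending to one, no $X_{ij}$ with $j\in S$ is truncated. Also $E|(\bar X-X)^Ta(T)|\le1/n$ for every $a\in\mathcal C(A,k)$, since $|A|\le2s$.

Write $P_n$ for the sample average and $P$ for the expectation over a new observation. We apply Lemma A.2 below to functions $h$ that are 1-Lipschitz in $z$. We may therefore replace $\bar X$ by $X$ on its left side at a cost of $1/n$.

*Step 3: the binary case.* Choose $z_n=C\log n$ so that $G_0(-z_n)+G_1(z_n)\le n^{-2}$. Let $[z]$ be $z$ truncated to $[-z_n,z_n]$, and put $h(z,y)=\ell([z],y)+n^{-2}$. Then $h\le\ell+2n^{-2}$ and $h\le C\log n$. The last part of (c3) gives $|G_i'|\le C(G_i+n^{-2})\log n$, so $h$ meets the conditions of Lemma A.2.

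We first bound the minimum of the empirical loss. By (A.1),

$$P\ell(\eta,Y)=O(s^{-1/2}),\qquad P\ell(\eta^*,Y)-P\ell(\eta,Y)=P\mathcal D(\eta,\eta^*)\lesssim s^{-1/2}\sup_t\|\rho(t)\|^2=o(s^{-1/2}).$$

Moreover, $\ell(\eta^*,Y)\le\ell(\eta,Y)+|X^T\rho|$ and

$$E[\ell(\eta,Y)^2|X,T]\le\{(1-F)G_0^2+FG_1^2\}(\eta)\le C.$$

Since $s=o(n)$, Chebyshev's inequality gives $P_n\ell(\eta^*,Y)=P\ell(\eta,Y)+o_P(s^{-1/2})$.

Let $\tau=\min\{1,\sqrt{\log n/k}\}$. Then $\tau a^*\in\mathcal C(A,k)$, because $\sum_{j\in S\setminus A}|\tau a_j^*|_*\le C\sqrt{k\log n}$. If $\tau<1$, the monotonicity and tails of $G_0,G_1$ give

$$\ell(\tau z,y)\le\ell(z,y)+Ce^{-c\tau|z|}.$$

The density of $\eta^*$ is $O(s^{-1/2})$. By Hoeffding's inequality, with probability tending to one, at all stages with $\tau<1$,

$$P_ne^{-c\tau|\eta^*|}\lesssim\frac1{\tau\sqrt s}+\sqrt{\frac{\log n}n}=o(\sqrt{k/s}).$$

Whether or not $\tau<1$, comparison with $\tau a^*$ yields

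$$P_n\ell(\bar X^T\hat a(T),Y)\le P\ell(\eta,Y)+o_P(\sqrt{k/s}).$$

By (B), the remainder in Lemma A.2 is $o(s^{-1/2}+k/s)=o(\sqrt{k/s})$. That lemma and $P\ell(\eta,Y)=O(s^{-1/2})$ now give

$$P\,\mathcal D\big(\eta,[X^T\hat a(T)]\big)=o_P(\sqrt{k/s}). \tag{A.11}$$

We bound the left side from below by the wedge argument used in learning half-spaces (Balcan and Long (2013)). Fix $t\in\mathcal T$ and put $\beta_0=\gamma\sqrt{k/s}$. If $\hat u(t)\ne0$, write $\hat u=u\cos\beta+v\sin\beta$, where $v$ is a unit vector orthogonal to $u$ and $\beta_0\le\beta\le\pi$. If $\hat u(t)=0$, take any such $v$. The event

$$c_0\beta_0/4\le u^TX_+\le c_0\beta_0/2,\qquad-c_0\le v^TX_+\le-c_0/2$$

has $P_t$-probability at least $c_0^3\beta_0/8$. On it, $X_+^T\hat a_+\le0$ and $X_+^T\alpha_+\ge c_0\gamma/(4L)$.

Suppose $\hat a_0(t)\le\alpha_0(t)$. Then on this event

$$[X^T\hat a]\le\alpha_0(t)\le\eta-c_0\gamma/(4L).$$

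As $|\alpha_0|\le L$ and $F'>0$, it follows that $\mathcal D(\eta,[X^T\hat a])\ge c$. If $\hat a_0(t)>\alpha_0(t)$, the same holds on the event with $X_+$ replaced by $-X_+$. The left side of (A.11) is thus at least $c\sqrt{k/s}\,|\mathcal T|$, which proves (A.10).

*Step 4: the count case.* Let $\tau=k^{-1/2}$, so that $\tau a^*\in\mathcal C(A,k)$. By (A.8), its empirical loss is at most $2n^{-d}+P_n|X^T\rho|=o_P(1)$. Apply Lemma A.2 to $h=1+\min(\ell_k,1)$. The remainder is $o(1)$ by (B), so

$$P\min\{\ell_k(X^T\hat a(T),Y),1\}=o_P(1).$$

By (A.8) and (A.9), the left side is at least $c\int_0^1\min\{\|\hat a-\tau\alpha\|,1\}-o(1)$. Finally,

$$\|\hat u-u\|\le\frac{2\|\hat a-\tau\alpha\|}{\tau\|\alpha_+\|}\le2L\sqrt{k/s}\,\|\hat a-\tau\alpha\| .$$

Hence $\|\hat a-\tau\alpha\|\ge\gamma/(2L)$ on $\mathcal T$, and (A.10) follows. ∎

**Lemma A.2.** *Let $1\le k\le s\le n$. Suppose that $0<h(z,y)\le C\log n$ and that $\log h$ is $(C\log n)$-Lipschitz in $z$. Write $h_a=h(\bar X^Ta(T),Y)$. With probability at least $1-1/n$, for all $A$ with $|A\triangle S|\le k$ and all $a\in\mathcal C(A,k)$,*

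$$Ph_a\le\Big(1+\frac C{\log n}\Big)P_nh_a+C\,\frac{(sK+k\log p)\log^{14}n}n .$$

**Proof of Lemma A.2.** We use Maurey's sampling argument, as in the margin bounds of Schapire et al. (1998). Put $\Lambda=\sqrt k\log n$ and $J=\lceil24k\log^{11}n\rceil$, and let $\mathbf e_j$ be the coordinate vectors.

Let $\mathcal N_0$ consist of the $g\in\mathcal G_K$ with $|g|_*\le\log n$ whose coefficients are multiples of $n^{-2}$. Then $\log|\mathcal N_0|\lesssim K\log n$. Let $\mathcal N$ consist of all functions

$$\sum_{j\in A\cup\{0\}}g_j\mathbf e_j+\frac\Lambda J\sum_{r=1}^Jg_r'\mathbf e_{j_r},\qquad |A\triangle S|\le k,\quad g_j,g_r'\in\mathcal N_0,\quad1\le j_r\le p .$$

There are at most $(p+1)^k$ such sets $A$, each of size at most $2s$. Therefore

$$\log|\mathcal N|\lesssim k\log p+sK\log n+J(\log p+K\log n)\lesssim\Gamma:=(sK+k\log p)\log^{12}n .$$

By Chernoff's lower tail bound and a union bound, with probability at least $1-1/n$, every $a'\in\mathcal N$ satisfies

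$$P_nh_{a'}\ge Ph_{a'}-C\sqrt{\frac{Ph_{a'}\,\Gamma\log n}n}\ge\Big(1-\frac1{\log n}\Big)Ph_{a'}-\frac{C\Gamma\log^2n}n . \tag{A.12}$$

Fix such a sample and any $a\in\mathcal C(A,k)$. Draw $J$ independent terms, each equal to $a_j\mathbf e_j/|a_j|_*$ with probability $|a_j|_*/\Lambda$ for $j\notin A\cup\{0\}$, and to zero otherwise. Replace the part of $a$ outside $A\cup\{0\}$ by $\Lambda/J$ times their sum. This is an unbiased approximation of $a$.

Round toward zero the coefficients of each drawn term and of each $a_j$, $j\in A\cup\{0\}$, to obtain a random $a'\in\mathcal N$. Rounding changes the truncated linear predictor by $O((s+\Lambda)n^{-2}\log^2n)=o(\log^{-2}n)$. For each fixed $(\bar x,t)$, Hoeffding's inequality then shows that $|\bar x^T(a'-a)(t)|>\log^{-2}n$ with probability at most

$$2\exp\{-J/(8\Lambda^2\log^8n)\}\le2n^{-3}.$$

By Fubini's theorem, for some realization $a'$ the set of such $(\bar x,t)$ has $(P+P_n)$-measure at most $4n^{-3}$. In particular it contains no sample point. Outside this set, $h_{a'}/h_a=1+O(1/\log n)$. Hence

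$$Ph_a\le(1+C/\log n)Ph_{a'}+Cn^{-3}\log n,\qquad P_nh_{a'}\le(1+C/\log n)P_nh_a .$$

Combining these bounds with (A.12) proves the lemma. ∎

**Proof of Theorem 3.** Let $g(t)=c\{t(1-t)\}^{q+1}$ on $[0,1]$ and zero elsewhere, and put $g_l(t)=K^{-d}g(Kt-l+1)$ for $l\le K$. These functions have disjoint supports, and $\int g_l^2\asymp K^{-2d-1}$. For small $c$, every $\sum_l\vartheta_lg_l$ with $|\vartheta_l|\le1$ satisfies the Hölder condition and is bounded by $K^{-d}/2$.

For (i) and (ii), fix $S$, set $\alpha_0=0$, and take

$$\alpha_j=B/\sqrt s+\sum_l\vartheta_{jl}g_l,\quad j\in S,\qquad\vartheta\in[-1,1]^{sK}. \tag{A.13}$$

If $sK^{-2d}\le B^2$, these functions lie in $\Theta(s,B)$, and in $\Theta^*(s)$ when $B=\sqrt s$. They form a closed convex set of squared $L_2$ diameter $O(sK^{-2d})$. Projecting an estimator on this set does not increase its loss, and makes the loss $O(sK^{-2d})$. An expected loss of at least $csK^{-2d}$ therefore implies the required bound in probability.

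(i) Take $K=\lceil(n/B)^{1/(2d+1)}\rceil$ and $\vartheta\in\{-c_3,c_3\}^{sK}$. The squared Hellinger distance between Bernoulli laws with means $F(z)$ and $F(z+\Delta)$ is at most

$$\Delta^2\int_0^1\frac{F'^2}{F(1-F)}(z+\lambda\Delta)\,d\lambda\le C\Delta^2\int_0^1e^{-c|z+\lambda\Delta|}d\lambda .$$

By (A.1), changing one sign moves the law of one observation by a squared Hellinger distance of at most $Cc_3^2K^{-2d-1}/B\le Cc_3^2/n$. For small $c_3$, the two laws of the sample are within $1/2$ in total variation. By Assouad's lemma (Tsybakov (2009, Theorem 2.12)), under some $\vartheta$ any estimator gets at least a quarter of the signs wrong on average. Its expected loss is then at least $csK^{-2d}\asymp r_n$.

(ii) Take $K=\lceil2n/s\rceil$ and $D=sK\ge2n$, and let $\vartheta$ be uniform on $[-1,1]^D$. Given the design, the law of the responses depends on $\vartheta$ only through its projection $\Pi\vartheta$ on a subspace of dimension $n$. The Bayes risk for estimating $\vartheta$ is thus at least $M=E\|\vartheta-E[\vartheta|\Pi\vartheta]\|^2$.

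The chain rule for differential entropy and the Gaussian maximum entropy bound give

$$D\log2\le\frac n2\log\frac{2\pi e}3+\frac{D-n}2\log\frac{2\pi eM}{D-n}.$$

Since $D\ge2n$, the first term on the right is less than $D\log2$. Hence $M\ge(D-n)/(2\pi e)$. The Bayes risk for $\alpha$ is therefore at least $cDK^{-2d-1}\asymp r_n'$.

(iii) Take $K=n^3$, and let $S$ be uniform among the subsets of size $s$. Put $\alpha_0=0$ and $\alpha_j=1+\sum_l\vartheta_lg_l$ for all $j\in S$, with the $\vartheta_l$ independent and uniform on $[-1,1]$. Then $\alpha\in\Theta^*(s)$.

Let $l(i)$ index the bin of $T_i$, and write $w_i=g_{l(i)}(T_i)$ and $\Sigma_i=\sum_{j\in S}X_{ij}$. Thus $\eta_i=(1+\vartheta_{l(i)}w_i)\Sigma_i$. With probability $1-O(1/n)$ the $l(i)$ are distinct. Given such a design and $S$, the $\eta_i$ are independent and uniform on intervals of lengths $2w_i|\Sigma_i|$. By data processing, the mutual information between $S$ and the responses, given the design, is at most

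$$\sum_{i\le n}\Big\{\frac12\log\big(8\pi e\,E_S\Sigma_i^2\big)+E_S\log\frac1{2w_i|\Sigma_i|}\Big\},$$

where $E_S$ averages over $S$.

By (c2), $E\Sigma_i^2\lesssim n$ and $\Sigma_i$ has a bounded density. By (c1), $E\log(1/w_i)\lesssim\log n$. The positive part of each summand therefore has expectation $O(\log n)$, and the information is $O_P(n\log n)$. Since $\log\binom ps\ge s\log(p/s)$, Fano's inequality shows that the probability of correct selection tends to zero. ∎

**Lemma A.3.** *Suppose that, for every $t$, the law of $X_+$ under $P_t$ is log-concave with mean zero, and that its covariance eigenvalues lie in a fixed interval $[c,C]$. Then* (c2) *holds.*

**Proof of Lemma A.3.** Each two-dimensional marginal has the same properties. An isotropic log-concave density in the plane is bounded below on a fixed disc about the origin, and is at most $Ce^{-c\|\cdot\|}$ everywhere (Lovász and Vempala (2007); Klivans, Long, and Tang (2009)). A linear change of variables gives the two density bounds in (c2). The upper bound also gives the last part of (c2) when $|x|>c_0/2$.

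Let $0<|x|\le c_0/2$ and $\lambda=|x|/c_0$. Apply log-concavity to the segment from $(0,y)$ to $(x/\lambda,0)$, and to the segment from $(x,y)$ to $(-(1-\lambda)x/\lambda,0)$. Together with the density bounds, this gives

$$c_0^{2\lambda}f\big(0,y/(1-\lambda)\big)\le f(x,y)\le c_0^{-2\lambda}f\big(0,(1-\lambda)y\big).$$

The difference of the two outer functions, integrated against $1+|y|$, is $O(\lambda)$. Since $|\chi(y)|\le1+|y|$ and $\chi$ is 1-Lipschitz,

$$\int\chi(y)f(x,y)dy=c_0^{2\lambda}(1-\lambda)\int\chi((1-\lambda)y)f(0,y)dy+O(\lambda)=\int\chi(y)f(0,y)dy+O(\lambda).\qquad∎$$

## References

Balcan, M.-F. and Long, P. M. (2013). Active and passive learning of linear separators under log-concave distributions. *Proc. 26th Conference on Learning Theory*.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

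Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. *Proc. 33rd Conference on Learning Theory*.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. Roy. Statist. Soc. Ser. B* **55**, 757-796.

Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. *Proc. 37th Conference on Learning Theory*.

Klivans, A. R., Long, P. M. and Tang, A. K. (2009). Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *Proc. APPROX-RANDOM*.

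Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* **43**, 1273-1299.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* **2015**, 12991-13008.

Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. *Sankhyā A*.

Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

Li, D., Ke, Y. and Zhang, W. (2015). Model selection and structure specification in ultra-high dimensional generalised semi-varying coefficient models. *Ann. Statist.* **43**, 2676-2705.

Lian, H. (2012). Variable selection for high-dimensional generalized varying-coefficient models. *Statist. Sinica* **22**, 1563-1588.

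Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307-358.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proc. 35th International Conference on Machine Learning*.

Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.* **26**, 1651-1686.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Wang, Y. and Yin, W. (2010). Sparse signal reconstruction via iterative support detection. *SIAM J. Imaging Sci.* **3**, 462-491.

Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. *J. Mach. Learn. Res.* **11**, 1081-1107.
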